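# SHARP CONVERGENCE THRESHOLDS FOR CLIENT REWEIGHTING IN SELFISH FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

VaRSeL trains a model for $M$ internal clients by adding external gradients of total weight at most $K$, with weights that minimize the mean squared error of the combined gradient. We determine its worst-case convergence threshold. We consider smooth strongly convex targets, one local step, and fresh unbiased internal gradients whose mean has variance at most $\sigma\|\nabla l\|^2$.

For $K\ge M$, the ideal rule, which knows the true mean squared error, converges linearly to the exact optimum for every $\sigma<4$, whatever the external losses are. For every $\sigma>4$ it can be trapped forever, under all step sizes.

We then suppose that a noiseless, full-budget mixture of external clients shares the target's minimizer and curvature bounds. We compute the threshold for every budget and every condition number $\kappa$. For $K\ge M$, it is infinite when $\kappa\le3+2\sqrt2$ and equals $4$ when $\kappa\ge7+4\sqrt3$.

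Finally, we give exact thresholds when the error is estimated from $M\ge2$ internal gradients, using hard instances that grow with the horizon. For the two-stage VaRSeL algorithm with $K\ge M$, the threshold is $4M/(M-1)$, even if $K$ external clients return the exact target gradient.

## 1 INTRODUCTION

Selfish federated learning (Anonymous, cited below as [V]) minimizes the population loss $l$ of a few internal clients with help from external clients. In each round, the method of [V] solves

$$\min_{w}\ \mathbb E\|\Delta(w)-\nabla l(\theta)\|^2,\tag{1}$$

where $\Delta(w)$ is the weighted average of the clients' gradients. The choice $w=0$ is local training, so (1) never makes the gradient estimate less accurate.

However, (1) trades variance for bias, and a small step size suppresses only the variance. Take $l(\theta)=\theta^2/2$, internal variance $\sigma\theta^2$, external losses $(\theta-1)^2/2$, and a budget that does not bind. The mean update is

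$$\theta-\frac{\sigma\theta^2}{1+\sigma\theta^2}=\frac{\theta\,(\sigma\theta^2-\sigma\theta+1)}{1+\sigma\theta^2}.$$

It has spurious zeros once $\sigma\ge4$, although local training converges for every $\sigma$. We therefore ask: *how much internal noise can this kind of reweighting tolerate, and how much more when good collaborators exist?*

**Comparisons with existing guarantees** The analysis in [V] bounds (1) by $A\|\nabla l\|^2+B$. Its strongly convex theorem requires $A<1/\kappa$, and its non-convex theorem requires $A<1$. For arbitrary external clients one can take $(A,B)=(\sigma,0)$, which gives the ranges $\sigma<1/\kappa$ and $\sigma<1$. Table 1 shows the true limits.

Table 1: Thresholds on $\sigma$ under the assumptions of Section 3, displayed for $K\ge3M$. Here $a=1-1/M$, and the last two rows require $M\ge2$.

| Rule | Arbitrary external clients | An aligned mixture exists |
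|---|---|---|
| Ideal | $4$ | Eq. (4): from $\infty$ down to $4$ as $\kappa$ grows |
| Plug-in | $4/a$ | Eq. (5): from $4+4/a$ down to $4/a$ |
| Screened (Algorithm 1 of [V]) | $4/a$ | $4/a$ |

**Our contributions** First, for $\sigma<4$ we prove that the ideal rule contracts the expected loss gap by the factor $1-\kappa^{-1}\big(\frac{4-\sigma}{4+\sigma}\big)^2$. When $K\ge M$, this is exact at $\kappa=1$, and for every $\kappa$ no constant step improves the guaranteed decrease by more than a factor of four.

Second, we find the ideal rule's threshold when some external mixture has the right minimizer. Beyond $\sigma=4$ the bias can exceed the gradient. We construct a Lyapunov function that nevertheless works up to the noise level at which a trap appears.

Third, we find the thresholds of the two data-driven rules. Estimating the error makes the threshold finite for every $\kappa$ when $K\ge3M$. Screening clients by norms removes the worst-case benefit of an aligned mixture altogether.

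Finally, we quantify two remedies, a bias penalty and local steps, and derive a sharp condition-number threshold for gradient matching.

## 2 RELATED WORKS

### 2.1 WEIGHTING COLLABORATORS

Grimberg et al. (2021) and Blanchard et al. (2024) choose averaging weights to reduce squared error in mean estimation. Mansour et al. (2021) and Faw et al. (2020) select a fixed mixture of sources using target data. Chayti et al. (2021) and Even et al. (2022) analyze weighted gradient averaging under bounds on client dissimilarity. Kuruzov et al. (2026) study bias-cancelling weights, with a lower bound for clients that differ by random linear terms.

The closest recent work is Kiselman & Levy (2026). They observe that bias harms selfish training more than variance does, and they weight the two differently. Their guarantee for learned weights assumes bounded gradients and biases that are constant in time. We allow arbitrary model-dependent biases and, under strong growth, locate the noise level at which equal weighting fails. We know of no earlier sharp threshold for (1).

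### 2.2 BIASED GRADIENT METHODS

Unbiased SGD converges linearly under strong growth (Schmidt & Le Roux, 2013). Ajalloeian & Stich (2020) allow a bias whose norm is at most a fixed fraction, below one, of the gradient norm. Given our Lemma 1, qualitative convergence in the first column of Table 1 follows from that kind of argument. The larger thresholds in the second column do not.

Combining the loss with a squared distance is the classical Lur'e form of Lyapunov function; see Taylor et al. (2018). The constant $1-\Lambda$ below agrees with the extreme eigenvalue of a symmetrized matrix product in Strang (1962). We prove the facts we need about it directly.

## 3 PROBLEM FORMULATION

**Clients** The target $l:\mathbb R^d\to\mathbb R$ is $L$-smooth. Unless stated otherwise, it is also $1$-strongly convex with minimizer $\theta^*$, and we write $\kappa=L$.

At the current iterate $\theta$, let $g=\nabla l(\theta)$. The $M$ internal clients return vectors $G_i$ with mean $\bar G$, and the $N$ external clients return square-integrable vectors $G_j$. Expectations within a round are conditional on the past.

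**ASSUMPTION 1** *The internal gradients are i.i.d. with mean $g$, are independent of the external gradients, and satisfy $v:=\mathbb E\|\bar G-g\|^2\le\sigma\|g\|^2$.*

This is the internal assumption of [V]. Its proofs apply the assumption at each iterate, and we make the required freshness of the noise explicit.

For a positive integer $K$, put $|w|=\sum_jw_j$ and

$$\mathcal W=\{w\in[0,1]^N:|w|\le K\},\qquad \Delta(w)=\frac{M\bar G+\sum_jw_jG_j}{M+|w|},\qquad q(w)=\frac{|w|}{M+|w|}.$$

We call $q$ the *external share*. It is at most $\bar q=K/(M+K)$. Some results also use the following assumption.

**ASSUMPTION 2 (aligned mixture)** *For some $w^\circ\in\mathcal W$ with $|w^\circ|=K$, the vector $K^{-1}\sum_jw^\circ_jG_j$ always equals $h:=\nabla l^\circ(\theta)$, where $l^\circ$ is $1$-strongly convex, $\kappa$-smooth and minimized at $\theta^*$.*

The parameter $\kappa$ constrains only $l$ and $l^\circ$. Individual sample losses may be non-convex and have larger smoothness constants.

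**Reweighting rules** Each rule chooses $w$, with measurable tie-breaking, and sets $\theta^{t+1}=\theta^t-\eta_t\Delta(w)$.

- The *ideal rule* minimizes $\Phi(w)=\mathbb E\|\Delta(w)-g\|^2$ over $\mathcal W$. This is the rule analyzed in [V].
- The *plug-in rule* minimizes over $\mathcal W$
$$\hat\Phi(w)=(1-q(w))^2\hat v+\|\Delta(w)-\bar G\|^2,\qquad \hat v=M^{-2}\textstyle\sum_i\|G_i-\bar G\|^2.$$
- The *screened rule* first finds a minimizer $\tilde w\in\mathcal W$ of
$$\tilde\Phi(w)=(1-q(w))^2\hat v+\frac{|w|\sum_jw_j\|G_j-\bar G\|^2}{(M+|w|)^2}.$$
It samples client $j$ with probability $\tilde w_j$, then minimizes $\hat\Phi$ over weights in $\mathcal W$ supported on the sample.

The objectives $\hat\Phi$ and $\tilde\Phi$ are Eqs. (4) and (7) of [V], with $\nabla l$ replaced by $\bar G$ and the expectations dropped. With this reading, the screened rule is its Algorithm 1. For the last two rules we assume $M\ge2$ and put $a=1-1/M$, so that $\mathbb E\hat v=av$.

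**Thresholds** Fix $\kappa,M,K$. A rule has *threshold* $\sigma^*$ on a class of instances if both of the following hold.

1. For each $\sigma<\sigma^*$ there are $\eta_0,c,C>0$, depending only on $\sigma,\kappa,M,K$, such that every instance and every constant step $0<\eta\le\eta_0$ satisfy
$$\mathbb E\|\theta^T-\theta^*\|^2\le C(1-c\eta)^T\|\theta^0-\theta^*\|^2.\tag{2}$$
2. For each $\sigma>\sigma^*$, horizon $T$ and $\epsilon>0$, some instance with $\theta^0\ne\theta^*$ satisfies $\|\theta^T-\theta^*\|\ge\|\theta^0-\theta^*\|$ with probability at least $1-\epsilon$, whatever the step sizes.

## 4 THRESHOLDS FOR VARIANCE-BASED REWEIGHTING

### 4.1 THE BIAS CREATED BY REWEIGHTING

Let $\Delta$ and $q$ denote the chosen update and share. Put $\xi=\bar G-g$ and $b=\mathbb E\Delta-g$.

**Lemma 1.** *Let Assumption 1 hold.*

*(i) The ideal rule satisfies $\|b\|^2\le q(1-q)v$. Under Assumption 2, it also satisfies $\|b\|^2\le q\langle b,h-g\rangle$.*

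*(ii) For the plug-in and screened rules, $\beta=\Delta-\bar G$ satisfies $\|\beta\|^2\le q(1-q)\hat v$. Under Assumption 2, the plug-in rule also satisfies $\|\beta\|^2\le q\langle\beta,h-\bar G\rangle$.*

Two constants govern the results. With $J=\min\{K,M\}$, they are

$$\sigma_0=\min_{0<q\le\bar q}\frac1{q(1-q)}=\frac{(M+J)^2}{MJ},\qquad
\Lambda=\begin{cases}1-1/\kappa,&1\le\kappa\le3,\\[2pt] (\kappa+1)^2/(8\kappa),&\kappa\ge3.\end{cases}\tag{3}$$

Thus $\sigma_0=4$ when $K\ge M$. The function $\Lambda$ is continuous and increasing in $\kappa$. It equals $1$ at $3+2\sqrt2$ and $2$ at $7+4\sqrt3$.

### 4.2 CONVERGENCE ANALYSIS

All proofs are in the Appendix.

**Theorem 2 (Basic Rate).** *Let $0<\sigma<4$ and $\gamma=(4-\sigma)/(4+\sigma)$. Suppose that at every iterate some $w\in\mathcal W$ has $\mathbb E\Delta(w)=g$ and $\Phi(w)\le\sigma\|g\|^2$. Under Assumption 1, $w=0$ qualifies. Then the ideal rule with $\eta=\gamma/L$ satisfies*

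$$\mathbb E\,l(\theta^T)-l(\theta^*)\le(1-\gamma^2/\kappa)^T\big(l(\theta^0)-l(\theta^*)\big).$$

*If $l$ is only $L$-smooth and bounded below, it satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla l(\theta^t)\|^2\le\frac{2L\,(l(\theta^0)-\inf l)}{\gamma^2T}.$$

*Conversely, let $K\ge M$. For $\kappa=1$, no deterministic step sequence improves the first bound. For every $\kappa$ and every constant step, some instance has per-round factor at least $1-4\gamma^2/\kappa$.*

Good collaborators improve this bound automatically. If $K$ external clients are independent copies of the internal ones, then $\sigma$ can be replaced by $\sigma M/(M+K)$, whatever the other clients return.

To go beyond $\sigma=4$ under Assumption 2, we use the following inequality.

**Lemma 3.** *Under Assumption 2, the function*

$$\Psi(\theta)=\tfrac{\kappa+1}4\|\theta-\theta^*\|^2-\big(1-\tfrac32\Lambda\big)_+\big(l(\theta)-l(\theta^*)\big)$$

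*is nonnegative, convex and $\kappa$-smooth. For every $\theta$ and every vector $b$,*

$$\langle g+b,\nabla\Psi(\theta)\rangle\ge\langle b,h-g\rangle-\Lambda\|b\|^2.$$

**Theorem 4 (Main Threshold).** *Under Assumption 1, the ideal rule has threshold $\sigma_0$. Under Assumptions 1 and 2, it has threshold*

$$\sigma_{\rm id}=\min\Big\{\frac1{q(1-q)}:\ 0<q\le\bar q,\ q\Lambda\ge1\Big\},\qquad\min\emptyset=\infty.\tag{4}$$

*Above either threshold, a single three-dimensional instance fails at all times, with probability one, for all step sizes. Its target and external losses are strongly convex quadratics.*

For $3+2\sqrt2<\kappa<7+4\sqrt3$ and a budget with $\bar q\Lambda\ge1$, Eq. (4) reads

$$\sigma_{\rm id}=\frac{(\kappa+1)^4}{8\kappa(\kappa^2-6\kappa+1)}.$$

If instead $\bar q\Lambda<1$, an aligned mixture makes the ideal rule converge at every noise level.

### 4.3 THE DATA-DRIVEN RULES

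**Theorem 5.** *Let $M\ge2$ and let Assumption 1 hold.*

*(i) The plug-in and screened rules have threshold $\sigma_0/a$.*

*(ii) Under Assumption 2, the screened rule still has threshold $\sigma_0/a$. For $K\ge M$, this remains true if $K$ external clients return $\nabla l$ exactly.*

*(iii) Under Assumption 2 and $K\ge3M$, the plug-in rule has threshold*

$$\sigma_{\rm pl}=\frac2a\Big(1+a-a\lambda+\sqrt{(1+a-a\lambda)^2+a\lambda^2}\Big),\qquad\lambda=\min\{\Lambda,2\}.\tag{5}$$

*In the hard instances, $d$ and $N$ are polynomial in $T/\epsilon$ for fixed $M$ and $K$.*

### 4.4 REMEDIES AND GRADIENT MATCHING

**Corollary 6 (Bias Penalty).** *Let $\rho\ge1$, and replace the ideal objective by $\mathbb E\|\Delta(w)-\mathbb E\Delta(w)\|^2+\rho\|\mathbb E\Delta(w)-g\|^2$. Then both thresholds in Theorem 4 are multiplied by exactly $\rho$.*

Next, let each internal client take $\tau$ SGD steps of size $\eta$ with fresh samples. Let $G_i$ be the average of its $\tau$ gradients, and update $\theta\leftarrow\theta-\tau\eta\Delta$.

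**Proposition 7 (Local Steps).** *Let $M\ge2$, let the single-step internal gradients satisfy Assumption 1, and let $\sigma<\tau\sigma_0/a$. Suppose only that $l$ is $L$-smooth. There are $c,\eta_0>0$, depending on $\sigma,L,M,K,\tau$, such that for $\eta\le\eta_0$ the plug-in and screened rules satisfy*

$$\mathbb E[l(\theta^{t+1})\mid\text{past}]\le l(\theta^t)-c\eta\|\nabla l(\theta^t)\|^2.$$

*The external messages may be arbitrary, and may depend on the internal ones.*

This gives an $O(1/T)$ average squared gradient when $l$ is bounded below, and linear convergence when $l$ is strongly convex. Neither conclusion has a noise floor or requires bounded gradients.

Finally, consider *gradient matching*, in which $\Delta$ is the projection of the exact gradient $g$ onto $\operatorname{conv}\{\nabla l_j(\theta)\}$. This is a simplex-constrained form of the principle used by Killamsetty et al. (2021).

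**Corollary 8.** *Suppose that $l$ and some convex combination of the $l_j$ are $1$-strongly convex, are $\kappa$-smooth, and share a minimizer. Gradient matching with sufficiently small constant steps converges on every such instance if and only if $\kappa<3+2\sqrt2$.*

## 5 HARD INSTANCES

Every client below honestly reports the gradient of a smooth loss. The instances satisfy Assumptions 1–3 of [V] with suitable constants, and local training converges linearly on all of them. Throughout, $\theta^*=0$ and $e_1=(1,0)$.

**Lemma 9.** *For each $\lambda\in[0,\Lambda]$ there are symmetric $2\times2$ matrices $H,H^\circ$ with spectra in $[1,\kappa]$, and a point $x^\circ$, such that*

$$Hx^\circ=e_1,\qquad\langle H^\circ x^\circ,e_1\rangle=1-\lambda.$$

*For $\lambda>2/3$, the two matrices can be chosen to have the same eigenvalues.*

Write $\theta=(x,y)$ with $x\in\mathbb R^2$, start at $\theta^0=(x^\circ,0)$, and set

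$$l=\tfrac12x^\top Hx+\tfrac12\|y\|^2,\qquad l^\circ=\tfrac12x^\top H^\circ x+\tfrac12\|y\|^2.$$

Each instance specifies a number $v<\sigma$. Since $\|Hx^\circ\|=1$, we can choose a smooth bump $\psi:\mathbb R^2\to[0,1]$, equal to $1$ near $x^\circ$, and a frequency $\Omega$ such that

$$v\big(\psi(x)^2+\|\nabla\psi(x)\|^2/\Omega^2\big)\le\sigma\|Hx\|^2\quad\text{for all }x.\tag{6}$$

To do so, support $\psi$ in a small ball on which $\sigma\|Hx\|^2\ge(v+\sigma)/2$, and then take $\Omega$ large. In every instance we will show that $x$ remains at $x^\circ$, which gives $\|\theta^T\|\ge\|\theta^0\|$.

### 5.1 INSTANCES FOR THE IDEAL RULE

Let $y\in\mathbb R$ and $v=1/(q(1-q))$, with $q$ chosen below. Each internal client draws $U$ uniformly from $[0,2\pi)$ and uses the loss

$$l+\sqrt{2Mv}\,\psi(x)\sin(\Omega y+U)/\Omega.$$

**Instance I (arbitrary clients)** Take $H=I$, $x^\circ=e_1$ and $q=J/(M+J)$. The external clients are $K$ copies of $l-x_1/q$.

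**Instance II (aligned mixture)** Choose $q\le\bar q$ with $q\Lambda\ge1$ and $v<\sigma$. Apply Lemma 9 with $\lambda=1/q$. The external clients are $K$ copies of each of $l^\circ\pm Rx_2$, where $R>\|H^\circ x^\circ\|$. Giving every client weight $1/2$ verifies Assumption 2.

These traps do not depend on an exact initialization. For small constant steps, $x^\circ$ attracts a neighborhood in Instance I, and in Instance II whenever $q<\bar q$. Such a $q$ is available whenever $\sigma>\sigma_{\rm id}$ and $\bar q\Lambda>1$.

### 5.2 INSTANCES FOR THE DATA-DRIVEN RULES

Let $y\in\mathbb R^n$ with $n=\lceil(MT)^2/\epsilon\rceil$ and $\epsilon<1$. Each internal client draws $(k,s)$ uniformly from $\{1,\dots,n\}\times\{\pm1\}$ and uses the loss

$$l+\sqrt{Mv}\,\psi(x)\,s\sin(\Omega y_k)/\Omega.$$

For each set $S$ of $M$ pairs $(k,s)$ with distinct indices $k$, define

$$\phi_S=\sqrt{v/M}\;\psi(x)\sum_{(k,s)\in S}s\sin(\Omega y_k)/\Omega.$$

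The pool contains *decoys* for every $S$, so that some external client resembles the realized internal noise.

**Instance III (screening)** Take $H=I$, $x^\circ=e_1$, $q=J/(M+J)$ and $v=\sigma_0/a$. For each $S$, include exactly $J$ copies of $l+\phi_S-x_1/q$.

**Instance IV (plug-in rule, aligned mixture)** Apply Lemma 9 with $\lambda=\min\{\Lambda,2\}$. Take $v=\sigma_{\rm pl}$ and $q=(1+r)/2$, where $r\in[0,1/2)$ is given by Lemma 12. Include $K$ copies of $l^\circ$ and, for each $S$, $K$ copies of $l+\phi_S/(2q)-x_1/q$.

## 6 CONCLUSIONS AND REMARKS

Minimizing the error of each gradient guarantees convergence only up to an explicit level of internal noise. An aligned mixture can raise this level on well-conditioned problems. Estimating the error reduces that gain, and screening by norms eliminates it in the worst case.

Our results concern fresh noise under strong growth, and do not cover repeated use of a fixed internal sample. We have not determined the plug-in threshold under Assumption 2 for $K<3M$, the behavior of the data-driven rules exactly at their thresholds, or the sharp threshold for $\tau>1$.

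## REFERENCES

[V] Anonymous. Rethinking client reweighting for selfish federated learning. Manuscript under double-blind review.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

E. M. Chayti, S. P. Karimireddy, S. U. Stich, N. Flammarion, and M. Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968, 2021.

M. Even, L. Massoulié, and K. Scaman. On sample optimality in personalized collaborative and federated learning. In *NeurIPS*, 2022.

M. Faw, R. Sen, K. Shanmugam, C. Caramanis, and S. Shakkottai. Mix and match: An optimistic tree-search approach for learning models from mixture distributions. In *NeurIPS*, 2020.

F. Grimberg, M.-A. Hartley, S. P. Karimireddy, and M. Jaggi. Optimal model averaging: Towards personalized collaborative learning. arXiv preprint, 2021.

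K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, A. De, and R. Iyer. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. In *ICML*, 2021.

Y. Kiselman and K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.

I. Kuruzov, D. Vishovan, K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. Asking the crowd the right question: Bias-cancelling weights for federated learning. arXiv:2610.04671, 2026.

Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. In *AISTATS*, 2021.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

W. G. Strang. Eigenvalues of Jordan products. *American Mathematical Monthly*, 69, 1962.

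A. Taylor, B. Van Scoy, and L. Lessard. Lyapunov functions for first-order methods: Tight automated convergence guarantees. In *ICML*, 2018.

## APPENDIX

**Roadmap of Appendix** Section A proves Lemma 1 and Theorem 2. Section B proves convergence below each threshold, and Section C proves failure above it. Section D proves the results of Section 4.4. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## A PROOF OF BASIC RESULTS

### A.1 PRELIMINARIES

The set $\{\Delta(w):w\in\mathcal W\}$ is a linear-fractional image of a convex set, so it is convex in $L^2$. The ideal update is the projection of $g$ onto this set. Hence

$$\mathbb E\langle\Delta-g,\ \Delta(w')-\Delta\rangle\ge0\qquad\text{for all }w'\in\mathcal W.\tag{7}$$

### A.2 PROOF OF LEMMA 1

*Proof.* (i) Write $\Delta-g=b+(1-q)\xi+\chi$, where $\chi$ is centered and independent of $\xi$. Taking $w'=0$ in (7) gives

$$\|b\|^2+(1-q)^2v+\mathbb E\|\chi\|^2\le(1-q)v,$$

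which proves the first claim.

Now take $w'=(|w|/K)w^\circ\in\mathcal W$, where $w$ is the chosen weight vector. Then $\Delta(w')-\Delta=q(h-g)-b-\chi$. So (7) gives $\|b\|^2+\mathbb E\|\chi\|^2\le q\langle b,h-g\rangle$.

(ii) Both claims are trivial if $q=0$. Otherwise, scaling down the chosen weights realizes every share $q'\in[0,q]$ without enlarging their support. The resulting objective is

$$(1-q')^2\hat v+(q'/q)^2\|\beta\|^2.$$

Its derivative at $q'=q$ must be nonpositive, so $\|\beta\|^2\le q(1-q)\hat v$.

For the plug-in rule, $\beta$ has minimum norm in the convex set $\{\Delta(w')-\bar G:w'\in\mathcal W,\ |w'|=|w|\}$. This set contains $q(h-\bar G)$. Therefore $\langle\beta,q(h-\bar G)-\beta\rangle\ge0$. □

### A.3 PROOF OF THEOREM 2

*Proof.* Let $\zeta=\Delta(w)-g$ for the unbiased weights $w$ in the hypothesis, and put $s=\sqrt\sigma/2$. Completing the square in (7) gives

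$$\|\Delta-g-\zeta/2\|_{L^2}\le\tfrac12\|\zeta\|_{L^2}\le s\|g\|.$$

Since $\gamma=(1-s^2)/(1+s^2)$, we have $(1-\gamma)^2+\gamma^2s^2=s^2$. As $\zeta$ is centered,

$$\|\gamma\Delta-g\|_{L^2}\le\|(\gamma-1)g+\gamma\zeta/2\|_{L^2}+\gamma s\|g\|\le(1+\gamma)s\|g\|=\sqrt{1-\gamma^2}\,\|g\|.$$

Smoothness now yields

$$\mathbb E\,l(\theta-\gamma\Delta/L)\le l(\theta)+\frac{\mathbb E\|\gamma\Delta-g\|^2-\|g\|^2}{2L}\le l(\theta)-\frac{\gamma^2}{2L}\|g\|^2.$$

Summing over rounds proves the non-convex bound. The inequality $\|g\|^2\ge2(l(\theta)-l(\theta^*))$ proves the strongly convex one.

For the converse, take $l=m\theta^2/2$ on $\mathbb R$, with $m\in\{1,\kappa\}$. Let the internal losses be $(1\pm\sqrt{M\sigma})l$ with independent fair signs, and let the $K$ external losses equal $-l$. Then $\Phi=((1-q)^2\sigma+4q^2)g^2$. It is minimized at $q=\sigma/(4+\sigma)$, which is feasible because $K\ge M$.

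Consequently $\mathbb E\Delta=\gamma g$ and $\mathbb E\Delta^2=g^2$. Each round multiplies the expected loss by

$$1-2\eta m\gamma+\eta^2m^2\ge1-\gamma^2.$$

This proves the claim for $\kappa=1$. For a constant step $\eta\ge2\gamma/\kappa$, the factor at $m=\kappa$ is at least $1$. For a smaller step, the factor at $m=1$ is at least $1-4\gamma^2/\kappa$. □

## B PROOF OF MAIN CONVERGENCE RESULTS

Put $z=\theta-\theta^*$. Theorem 2.1.12 of Nesterov (2004) implies that the gradient $f$ of a $1$-strongly convex, $\kappa$-smooth function minimized at $\theta^*$ satisfies

$$\langle f-z,\ f-\kappa z\rangle\le0.\tag{8}$$

This applies to $f=g$ and to $f=h$.

### B.1 PROOF OF LEMMA 3

*Proof.* For $\kappa\ge3$, the function $\Psi$ is a quadratic with curvature $(\kappa+1)/2$. For $\kappa\le3$, its curvature lies between $\frac{\kappa+1}2-(1-\frac32\Lambda)\kappa=\kappa-1$ and $\frac{\kappa+1}2$. Its value and gradient vanish at $\theta^*$. This proves the first assertion. Now put $\delta=g+b$.

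*Case $\kappa\ge3$.* Let $k=4\kappa/(\kappa+1)^2=1/(2\Lambda)$ and $u=2\kappa z/(\kappa+1)$, so that $\nabla\Psi=u/k$. Inequality (8) becomes

$$2\langle f,u\rangle\ge\|u\|^2+k\|f\|^2.\tag{9}$$

For $f=h$, it gives $\|u-kh\|^2\le(1-k)\|u\|^2$. Hence

$$2\langle b,u-kh\rangle\ge-\|u\|^2-(1-k)\|b\|^2.$$

Adding (9) with $f=g$, we obtain

$$2\langle\delta,u\rangle\ge k\|g\|^2+2k\langle b,h\rangle-(1-k)\|b\|^2=k\|\delta\|^2+2k\langle b,h-g\rangle-\|b\|^2.$$

Drop $k\|\delta\|^2$ and divide by $2k$.

*Case $1<\kappa<3$.* Expanding $b=\delta-g$ gives

$$\langle b,h-g\rangle-\Lambda\|b\|^2=\langle\delta,h+(2\Lambda-1)g\rangle-\Lambda\|\delta\|^2+\langle g,g/\kappa-h\rangle.\tag{10}$$

Put $p=g-\kappa z$, $p'=h-z$ and $e=p'+\Lambda p/2$. By (8),

$$\langle z,p\rangle\le-\frac{\|p\|^2}{\kappa-1},\qquad\langle z,p'\rangle\ge\frac{\|p'\|^2}{\kappa-1}.$$

Therefore

$$\begin{aligned}\langle g,g/\kappa-h\rangle&=\langle z,p\rangle-\kappa\langle z,p'\rangle+\frac{\|p\|^2}\kappa-\langle p,p'\rangle\\&\le-\frac{\|p\|^2}{\kappa(\kappa-1)}-\frac{\|p'\|^2}\Lambda-\langle p,p'\rangle\ \le\ -\frac{\|e\|^2}\Lambda.\end{aligned}$$

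The last step uses $\Lambda/4\le1/(\kappa(\kappa-1))$, which holds because $\kappa\le3$.

Direct substitution shows that $h+(2\Lambda-1)g=\nabla\Psi+e$. So (10) is at most

$$\langle\delta,\nabla\Psi\rangle+\langle\delta,e\rangle-\Lambda\|\delta\|^2-\|e\|^2/\Lambda\le\langle\delta,\nabla\Psi\rangle.$$

*Case $\kappa=1$.* Here $g=h$, $\Lambda=0$ and $\Psi=0$. □

### B.2 THREE AUXILIARY LEMMAS

**Lemma 10.** *Suppose that $\mathbb E\|\Delta\|^2\le C_0\|g\|^2$ in every round. Then (2) holds under either of the following conditions, assumed in every round with fixed constants.*

*(a) $\|b\|\le(1-c_0)\|g\|$, where $c_0>0$.*

*(b) Assumption 2 holds and $\langle b,h-g\rangle\ge P\|b\|^2-Q\|g\|^2$, where $0\le Q<P-\Lambda$.*

*Proof.* In case (a), take $V=l-l(\theta^*)$. Then $\langle g+b,\nabla V\rangle\ge c_0\|g\|^2$.

In case (b), take

$$V=\Psi+2(P-\Lambda)\big(l-l(\theta^*)\big).$$

Lemma 3 and the inequality $2\langle g+b,g\rangle\ge\|g\|^2-\|b\|^2$ give

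$$\langle g+b,\nabla V\rangle\ge(P-\Lambda)\|b\|^2-Q\|g\|^2+(P-\Lambda)(\|g\|^2-\|b\|^2)=c_0\|g\|^2,$$

where $c_0=P-\Lambda-Q>0$.

In both cases $V$ is strongly convex and $L_V$-smooth, with minimum $0$ at $\theta^*$ and with constants independent of the instance. Also $\|g\|^2\ge\|z\|^2\ge2V/L_V$. For $\eta\le c_0/(L_VC_0)$, it follows that

$$\mathbb EV(\theta-\eta\Delta)\le V(\theta)-\tfrac12c_0\eta\|g\|^2\le(1-c_0\eta/L_V)V(\theta).$$

Iterate, and compare $V$ with $\|z\|^2$. □

**Lemma 11.** *Let $q\in[0,1)$ and $s\ge0$. If vectors $p,f$ satisfy $\|p\|^2\le q(1-q)s$ and $\|p\|^2\le q\langle p,f\rangle$, then for every $P>0$,*

$$\langle p,f\rangle\ge P\|p\|^2-\frac{(P-1)^2}{4P}\,s.$$

*Proof.* If $q=0$, then $p=0$ and the claim is trivial. Otherwise

$$P\|p\|^2-\langle p,f\rangle\le(Pq-1)\|p\|^2/q\le(Pq-1)_+(1-q)s.$$

The maximum of $(Pq-1)(1-q)$ over real $q$ is $(P-1)^2/(4P)$. □

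**Lemma 12.** *Let $\lambda=\min\{\Lambda,2\}$. There is $r\in[0,a/(1+a)]$, positive if $\lambda<2$, such that*

$$4=\sigma_{\rm pl}\big(a-(1+a)r^2\big),\qquad2\lambda=\sigma_{\rm pl}\big(a-(1+a)r\big).\tag{11}$$

*Consequently $4(1-\lambda r)=\sigma_{\rm pl}\big(r^2+a(1-r)^2\big)$.*

*Proof.* On the stated interval, $s(r)=4/(a-(1+a)r^2)$ is positive and continuous. The function $s(r)(a-(1+a)r)/2$ goes from $2$ to $0$, so it equals $\lambda$ at some $r$. Eliminating $r$ gives

$$as^2-4(1+a-a\lambda)s-4\lambda^2=0.$$

The unique positive root of this equation is (5). For the last identity, subtract $2r$ times the second equation of (11) from the first. □

### B.3 CONVERGENCE IN THEOREMS 4 AND 5

*Proof.* The ideal rule has $\|\Delta-g\|_{L^2}\le\sqrt v$, by comparison with $w=0$. For the other two rules, Lemma 1 gives $\mathbb E\|\beta\|^2\le av/\sigma_0$. Thus $C_0=(1+2\sqrt\sigma)^2$ is valid for all three.

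*Arbitrary external clients.* For the ideal rule, Lemma 1 gives $\|b\|^2\le(\sigma/\sigma_0)\|g\|^2$. For the other rules, $b=\mathbb E\beta$, so $\|b\|^2\le(a\sigma/\sigma_0)\|g\|^2$. Lemma 10(a) proves convergence below $\sigma_0$ and $\sigma_0/a$, respectively.

*Ideal rule with an aligned mixture.* There are three cases.

1. If $\Lambda\min\{\bar q,1/2\}\ge1$, then $\sigma_{\rm id}=\sigma_0$, which has been covered.
2. If $\bar q\Lambda<1$, Lemma 1 gives condition (b) with $P=1/\bar q$ and $Q=0$, for every $\sigma$.
3. Otherwise $1<\Lambda<2$ and $\sigma_{\rm id}=\Lambda^2/(\Lambda-1)$. Apply Lemmas 1 and 11 with $(p,f,s)=(b,h-g,v)$ and $P=\Lambda/(2-\Lambda)$. This gives the inequality in (b) with
$$Q=\frac{\sigma(P-1)^2}{4P}=\frac{\sigma(\Lambda-1)^2}{\Lambda(2-\Lambda)}=\frac\sigma{\sigma_{\rm id}}(P-\Lambda).$$
Hence (b) holds for $\sigma<\sigma_{\rm id}$.

*Plug-in rule with an aligned mixture.* If $\Lambda\ge2$, then $\sigma_{\rm pl}=4/a$, which has been covered. Otherwise apply Lemma 11 to each realization, with $(p,f,s)=(\beta,h-\bar G,\hat v)$. Taking expectations and using $\mathbb E\xi=0$,

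$$\begin{aligned}\langle b,h-g\rangle&\ge P\|b\|^2+\mathbb E\big[P\|\beta-b\|^2+\langle\beta-b,\xi\rangle\big]-\frac{(P-1)^2}{4P}av\\&\ge P\|b\|^2-\frac{1+a(P-1)^2}{4P}\,\sigma\|g\|^2.\end{aligned}$$

The second line uses $P\|p\|^2+\langle p,\xi\rangle\ge-\|\xi\|^2/(4P)$. Choose $P=1/r$, with $r$ from Lemma 12. Then $P-\Lambda>0$ and

$$Q=\frac{\sigma\,(r^2+a(1-r)^2)}{4r}=\frac\sigma{\sigma_{\rm pl}}(P-\Lambda).$$

So Lemma 10(b) applies for $\sigma<\sigma_{\rm pl}$. □

## C PROOF OF THE LOWER BOUNDS

### C.1 PROOF OF LEMMA 9

*Proof.* By decreasing $\kappa$, we may assume that $\lambda=\Lambda$. If $\kappa\le3$, take $H=\kappa I$, $H^\circ=I$ and $x^\circ=e_1/\kappa$.

If $\kappa>3$, let $k=1/(2\Lambda)<3/4$ and set

$$u=\big(\tfrac12,\sqrt{3/4-k}\big),\qquad x^\circ=\tfrac{\kappa+1}{2\kappa}u,\qquad h=\big(u-(1-k)e_1\big)/k.$$

Then $\|u\|^2=1-k$ and $\|u-ke_1\|=\|u-kh\|=1-k$. Moreover $u/k=\frac{\kappa+1}2x^\circ$ and $\sqrt{1-k}=\frac{\kappa-1}{\kappa+1}$. So both $e_1$ and $h$ lie at distance $\frac{\kappa-1}2\|x^\circ\|$ from $\frac{\kappa+1}2x^\circ$.

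Any two planar vectors of equal length are related by a reflection in a line. Hence each of $e_1$ and $h$ equals $\big(\frac{\kappa+1}2I+\frac{\kappa-1}2F\big)x^\circ$ for some reflection $F$. These two matrices are symmetric, with eigenvalues $1$ and $\kappa$. Finally, $\langle h,e_1\rangle=1-1/(2k)=1-\Lambda$. □

### C.2 FAILURE IN THEOREM 4

*Proof.* The internal noise in Section 5.1 is centered, and the variance of its mean equals the left side of (6). So Assumption 1 holds. Near $x^\circ$, the noise has no $x$-component and its mean has variance exactly $v$, for every $y$.

At $x=x^\circ$, every external gradient differs from $g$ by $-1/q$ in coordinate $x_1$. In Instance I there is no other difference. In Instance II there is also a difference $\langle H^\circ x^\circ,e_2\rangle\pm R$ in coordinate $x_2$. Any total weight up to $K$ can be split between the two types so as to cancel it.

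The smallest value of $\Phi$ at share $q'$ is therefore

$$\frac{(1-q')^2}{q(1-q)}+\frac{q'^2}{q^2}.\tag{12}$$

Its unique minimizer is $q'=q$, which is feasible. The $x$-component of the update is then $e_1-q\cdot e_1/q=0$. Thus $x^t=x^\circ$ for all $t$, whatever the noise and the step sizes. □

**Attraction** Near $x^\circ$, the $x$-dynamics are deterministic. In Instance I the update is $x-x^\circ$, so small steps contract towards $x^\circ$.

In Instance II with $q<\bar q$, put $p=(H-H^\circ)e_1$. The same minimization gives the update

$$Hx-\frac{v\langle p,x\rangle}{v+\langle p,x\rangle^2}\,e_1.$$

Since $p^\top H^{-1}e_1=\langle p,x^\circ\rangle=1/q$, its Jacobian at $x^\circ$ is $H-q(2q-1)e_1p^\top$, with determinant $2(1-q)\det H>0$. The trace is also positive, because $H$ and $H^\circ$ have the same positive eigenvalues and so $|H_{11}-H^\circ_{11}|<\operatorname{tr}H$. Both eigenvalues of the Jacobian therefore have positive real part. Hence $x^\circ$ is locally attracting for all sufficiently small constant steps.

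**Comments.** Over a finite horizon, the ideal rule fails even at the threshold itself, when it is finite, and with every loss a strongly convex quadratic. Take $v$ equal to the threshold and replace the internal losses by $\zeta l$, where

$$\Pr(\zeta=\tfrac12)=p_0,\qquad\Pr(\zeta=Z)=\frac{p_0}{2(Z-1)},\qquad\zeta=1\text{ otherwise},\qquad Z=\frac12+\frac{2Mv}{p_0}.$$

For small $p_0$, this is a distribution with mean $1$ and variance $Mv$. The objective at $\theta^0$ is still (12). With probability at least $1-2p_0MT$, every draw equals $1$, and then $\theta^T=\theta^0$.

### C.3 FAILURE IN THEOREM 5

*Proof.* Inequality (6) verifies Assumption 1 for the instances of Section 5.2. With probability at least $1-\epsilon$, all $MT$ sampled indices are distinct. On this event we prove by induction that $x=x^\circ$ and that $y_k=0$ for every index not yet sampled.

Suppose this holds at the start of a round, and let $S$ be the set drawn in that round. The $M$ internal noise vectors are orthogonal, each with squared norm $Mv$. Therefore

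$$\xi=\nabla\phi_S,\qquad\|\xi\|^2=v,\qquad\hat v=av.$$

Every $\nabla\phi_{S'}$ has zero $x$-component and norm at most $\sqrt v$. It equals $\xi$ only if $S'=S$.

It suffices to show that $\Delta-\bar G$ equals $-e_1$ plus a multiple of $\xi$. The update then leaves $x$ and all unsampled coordinates unchanged.

*Instance III, plug-in rule.* Here $av=1/(q(1-q))$, and a decoy of type $S'$ has

$$G_j-\bar G=-e_1/q+(\nabla\phi_{S'}-\xi).$$

At share $q'$, the objective $\hat\Phi$ is at least (12). The $J$ copies of type $S$, each with weight $1$, attain the minimum of (12). So every minimizer has $\Delta-\bar G=-e_1$.

*Instance III, screened rule.* We have $\|G_j-\bar G\|\ge1/q$, with equality for exactly the $J$ copies of type $S$. Thus $\tilde\Phi$ is also at least (12). Attaining the minimum requires $|w|=J$, with all weight on those $J$ clients. Each of them then has weight $1$, so exactly they are sampled. The second stage again gives $\Delta-\bar G=-e_1$. This proves (i).

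For (ii), add $K$ copies of each of $l\pm Rx_2$, with $R>1/q$. Assumption 2 now holds with $l^\circ=l$. The new gradients are farther than $1/q$ from $\bar G$, so screening ignores them. If $K\ge M$, we may also add $K$ copies of $l$ itself. Their squared distance from $\bar G$ is $v=4/a>4=1/q^2$, so they are ignored as well.

*Instance IV.* The $K$ copies of $l^\circ$ verify Assumption 2, and $q=(1+r)/2<3/4\le\bar q$. Put $\beta_0=-e_1-r\xi/2$. By (11),

$$\|\beta_0\|^2=1+r^2v/4=q(1-q)av,\qquad\lambda+rv/2=(1-q)av.$$

We claim that every external client satisfies

$$\langle G_j-\bar G,\beta_0\rangle\ge\|\beta_0\|^2/q.\tag{13}$$

For a copy of $l^\circ$, the left side is $\lambda+rv/2$, so equality holds. For a decoy of type $S'$,

$$G_j-\bar G=\frac{\beta_0}q+\frac{\nabla\phi_{S'}-\xi}{2q},\qquad\langle\nabla\phi_{S'}-\xi,\beta_0\rangle=\frac r2\big(v-\langle\nabla\phi_{S'},\xi\rangle\big)\ge0.$$

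This proves (13).

By Cauchy–Schwarz, any weights with share $q'$ have $\|\Delta(w)-\bar G\|\ge q'\|\beta_0\|/q$. Equality holds only if $\Delta(w)-\bar G=q'\beta_0/q$. Hence

$$\hat\Phi(w)\ge av\Big((1-q')^2+q'^2\,\frac{1-q}q\Big).$$

The right side is uniquely minimized at $q'=q$, and the copies of type $S$ attain this minimum. So $\Delta-\bar G=\beta_0$, which proves (iii). □

## D PROOF OF THE REMAINING RESULTS

### D.1 PROOF OF COROLLARY 6

*Proof.* The penalized objective is $\rho$ times the ideal objective for clients whose centered noises are scaled by $\rho^{-1/2}$. This scaling does not change the bias of any weight vector. So Lemma 1(i) holds with $v/\rho$ in place of $v$.

Since $\rho\ge1$, comparison with $w=0$ still gives $\mathbb E\|\Delta-g\|^2\le v$. Section B.3 therefore proves convergence whenever $\sigma/\rho$ is below the threshold.

Conversely, build Instance I or II for $\sigma/\rho$ and multiply its noise by $\sqrt\rho$. The chosen weights and the $x$-dynamics are unchanged. □

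### D.2 PROOF OF PROPOSITION 7

*Proof.* Let $d_k$ be the $L^2$ distance between $g$ and the true gradient at an internal client's $k$-th local iterate. Then $d_0=0$, and smoothness gives

$$d_{k+1}\le d_k+\eta L\sqrt{1+M\sigma}\,(\|g\|+d_k).$$

Hence $d_k\le\varepsilon\|g\|$ for $k<\tau$, where $\varepsilon=(1+\eta L\sqrt{1+M\sigma})^{\tau-1}-1$.

The noises along one local run are martingale differences, and the runs of different clients are i.i.d. Therefore

$$\|\mathbb E\bar G-g\|\le\varepsilon\|g\|,\qquad\|\bar G-\mathbb E\bar G\|_{L^2}\le s\|g\|,\qquad s=\varepsilon+(1+\varepsilon)\sqrt{\sigma/\tau}.$$

The first inequality of Lemma 1(ii) was proved for each realization, so it holds for arbitrary external messages. It gives $\|\beta\|_{L^2}\le s\sqrt{a/\sigma_0}\,\|g\|$. Thus

$$\langle\mathbb E\Delta,g\rangle\ge\big(1-\varepsilon-s\sqrt{a/\sigma_0}\big)\|g\|^2,\qquad\|\Delta\|_{L^2}\le(1+\varepsilon+2s)\|g\|.$$

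As $\eta\to0$, the first coefficient tends to $1-\sqrt{a\sigma/(\tau\sigma_0)}>0$, while the second stays bounded. Applying smoothness to $l(\theta-\tau\eta\Delta)$ proves the claim for small $\eta$. □

### D.3 PROOF OF COROLLARY 8

*Proof.* Let $h$ be the gradient of the aligned combination, and put $b=\Delta-g$. The projection inequality gives $\langle b,h-g\rangle\ge\|b\|^2$. Also $\|\Delta\|\le\|g\|+\|h-g\|\le(2+\kappa)\|g\|$.

Lemmas 3 and 10 use Assumption 2 only through (8). So Lemma 10(b) applies with $P=1$ and $Q=0$ whenever $\Lambda<1$, that is, whenever $\kappa<3+2\sqrt2$.

If $\Lambda\ge1$, apply Lemma 9 with $\lambda=1$, and use the two losses $l^\circ\pm Rx_2$ with $R>\|H^\circ x^\circ\|$. At $\theta^0$, the convex hull of their gradients is a segment of the $x_2$-axis that contains $0$. The projection of $g=e_1$ onto this segment is $0$, so the iterate never moves. □
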